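# Which conditional equalities can reveal a difference graph? A complete list in the linear setting

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint-based discovery of difference graphs tests whether a statistic of two variables, given a conditioning set, takes the same value in two environments. We determine all statistics for which this can happen for structural reasons in linear structural causal models. Eight statistics suffice: four residual variances, the covariance, the two regression coefficients and the off-diagonal precision entry. Every invariant real-analytic function of the conditional covariance matrix of the pair is a function of the invariant ones among these eight. A sound and complete graphical criterion finds them in linear time, and exactly sixteen patterns occur for dependent pairs. Allowing edge reversals adds the determinant and nothing else. As a consequence, we characterize all finite families of such tests that recover the skeleton of the difference graph. With shared noise variances, the precision entry is essentially the only statistic that does so alone.

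## 1 Introduction

A difference graph records the direct effects that differ between two populations, such as two groups of patients. The LDiffPC algorithm of Bystrova and Devijver (2026) learns it by replacing the independence tests of PC with equality tests across the populations.

Such an algorithm must decide which quantity to compare. For Gaussian independence tests this choice is immaterial, since covariance, correlation and regression coefficients vanish together. For equality tests it matters. Suppose that a treatment $X$ affects an outcome $Y$, and that only the variance of $X$ changes. The slope of $Y$ on $X$ is preserved, while the reverse slope, the covariance and the correlation all change.

Bystrova and Devijver reject mutual information and partial correlation by an example, and adopt the regression coefficient. We ask the general question: **which statistics of a pair of variables can be invariant, and when?** A large graph acts on the conditional covariance of a pair through complicated rational functions, so one might expect new graphs to keep producing new invariants.

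Our main result is that they do not. Whatever the size of the graph, its invariants are those of an edge, a fork or a collider (Theorem 2). They can be read from an exact separation criterion (Theorem 1). We then determine which statistics yield a correct skeleton (Theorem 3), and which graph is learned when partial correlations are compared instead (Proposition 2).

Section 2 covers earlier work and Section 3 fixes the model. Section 4 presents the classification, Section 5 applies it to discovery, and Section 6 concludes. The supplementary material contains the proofs.

## 2 Related work

Existing methods start from a chosen statistic. Ghassami et al. (2017) compare regression vectors under changes of noise. They decide invariance by computing a symbolic Jacobian, and we also start from derivatives. The DCI algorithm of Wang et al. (2018) compares regression coefficients to find the skeleton and residual variances to orient it. Ghoshal et al. (2019) and Varıcı et al. (2021) compare entries of marginal precision matrices. To our knowledge, whether other invariant statistics exist has not been studied.

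The closest work is Bystrova and Devijver (2026), who propose *diff-separation* as a graphical condition for the equality of regression coefficients, and assume the converse under the name *diff-faithfulness*. Ruer et al. (2026) extend the method to time series under weaker assumptions. They note that the analysis of LDiffPC also needs regression invariance to be symmetric. Our criterion is proved in both directions and needs no such symmetry.

We use the usual auxiliary nodes for changes of mechanism (Pearl, 2000). Corollary 2 is a Gaussian relative of the characterization of the odds ratio by Edwards (1963).

## 3 Preliminaries over difference DAGs

### 3.1 Linear SCMs

A linear structural causal model (SCM) on a DAG $\mathcal G=(\mathbb V,\mathbb E)$ is given by
$$W=\sum_{U\to W}b_{UW}\,U+\varepsilon_W,\qquad W\in\mathbb V,$$
with independent centered noises of variances $\omega_W>0$. Only second moments are used, so we may take the noises to be Gaussian. The parameter space is $\Theta(\mathcal G)=\mathbb R^{\mathbb E}\times(0,\infty)^{\mathbb V}$. It contains $\Theta(\mathcal H)$ whenever $\mathcal H$ is obtained by deleting edges. Ancestor sets $An(\cdot)$ include their argument.

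We use two standard facts.

* A partial covariance vanishes on all of $\Theta(\mathcal G)$ if and only if the corresponding d-separation holds (Spirtes et al., 2000).
* Call a walk *open* given $\mathbb S$ if all its colliders are in $\mathbb S$ and all its other nodes are outside $\mathbb S$. Nodes and edges may repeat. Two nodes outside $\mathbb S$ are d-connected given $\mathbb S$ if and only if an open walk joins them. All nodes d-connected to a given one can be found in linear time (Shachter, 1998; Koster, 2002).

### 3.2 Two environments

A *scenario* consists of:

* two DAGs $\mathcal G^1,\mathcal G^2$ on $\mathbb V$ with a common topological order;
* a difference DAG $\mathcal D\subseteq\mathcal G^1\cup\mathcal G^2$, containing every edge present in only one of them;
* a set $\mathbb T\subseteq\mathbb V$ of nodes whose noise variance may change.

Its parameters are the pairs in $\Theta(\mathcal G^1)\times\Theta(\mathcal G^2)$ that agree on the coefficients outside $\mathcal D$ and on the variances outside $\mathbb T$. The *changes* of environment $e$ are its coefficients on edges of $\mathcal D$ and its variances at nodes of $\mathbb T$.

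Fix distinct nodes $X,Y$ and a set $\mathbb Z\subseteq\mathbb V\setminus\{X,Y\}$. Let $C^e$ be the conditional covariance matrix of $(X,Y)$ given $\mathbb Z$ in environment $e$.

**Definition 1 (Invariant statistic).** A *statistic* is a real-analytic function $\varphi$ on the positive definite $2\times2$ matrices. It is *invariant* if $\varphi(C^1)=\varphi(C^2)$ for all parameters of the scenario.

In Section 4, the nodes outside $\mathbb Z\cup\{X,Y\}$ may be unobserved.

## 4 Difference DAGs and their invariant statistics

### 4.1 Eight basic statistics

Write $C=\begin{pmatrix}v_X&c\\c&v_Y\end{pmatrix}$. Let $R_X,R_Y$ be the residuals of $X,Y$ regressed on $\mathbb Z$. Let $R_{X|Y}$ be the residual of $X$ on $\mathbb Z\cup\{Y\}$, and define $R_{Y|X}$ likewise. We attach a pair of residuals to each of eight *basic statistics*.

| Basic statistic | Meaning | Pair of residuals |
|---|---|---|
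| $v_X$ | variance of $R_X$ | $R_X,\ R_X$ |
| $v_Y$ | variance of $R_Y$ | $R_Y,\ R_Y$ |
| $s_X=\det C/v_Y$ | variance of $R_{X\mid Y}$ | $R_{X\mid Y},\ R_{X\mid Y}$ |
| $s_Y=\det C/v_X$ | variance of $R_{Y\mid X}$ | $R_{Y\mid X},\ R_{Y\mid X}$ |
| $c$ | covariance | $R_X,\ R_Y$ |
| $r_{XY}=c/v_X$ | slope of $Y$ on $X$ | $R_X,\ R_{Y\mid X}$ |
| $r_{YX}=c/v_Y$ | slope of $X$ on $Y$ | $R_Y,\ R_{X\mid Y}$ |
| $\kappa=c/\det C$ | negative precision entry | $R_{X\mid Y},\ R_{Y\mid X}$ |

The two triples
$$(v,r,s)=(v_X,r_{XY},s_Y),\qquad (v',r',s')=(v_Y,r_{YX},s_X)$$
are global coordinate systems, each with range $(0,\infty)\times\mathbb R\times(0,\infty)$. They are the parameters of the two-node models $X\to Y$ and $Y\to X$. In the first system,
$$c=vr,\quad \kappa=\frac rs,\quad v_Y=s+vr^2,\quad r_{YX}=\frac{vr}{s+vr^2},\quad s_X=\frac{vs}{s+vr^2}.\tag{1}$$

### 4.2 An exact separation criterion

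Give each node $W$ an auxiliary parent $F_W$ with no other edge.

**Definition 2 (Reaching and linking).** Let $R$ be the residual of a node $A$ on a set $\mathbb S$. A node $P$ *reaches* $R$ if $P\notin\mathbb S$ and either $P=A$ or $P$ is d-connected to $A$ given $\mathbb S$. Otherwise $P$ *misses* $R$.

The two *ends* of a coefficient $b_{UW}$ are $U$ and $F_W$. Both ends of a variance $\omega_W$ are $F_W$. A parameter *links* $R$ and $R'$ if, in the graph of its own environment, one end reaches $R$ and the other reaches $R'$.

The main technical step shows that each parameter of an arbitrary DAG imposes the same conditions on $\varphi$ as a set of parameters of a two-node model.

**Proposition 1 (Two-node reduction).** *Let $X$ and $Y$ be d-connected given $\mathbb Z$ in a DAG $\mathcal G$, and let $t$ be a coefficient or a variance. Up to exchanging $X$ and $Y$, and hence the two coordinate systems, $t$ falls in one of the rows below. A statistic satisfies $\partial_t\varphi(C)\equiv0$ on $\Theta(\mathcal G)$ if and only if every derivative in $\Delta_t$ annihilates $\varphi$. Row 3 occurs only if $X\in An(Y)$.*

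| Row | Missed by one end | Missed by the other | $\Delta_t$ | Basic statistics not linked |
|---|---|---|---|---|
| 1 | all four residuals | anything | $\emptyset$ | all eight |
| 2 | only $R_{Y\mid X}$ | only $R_{Y\mid X}$ | $\partial_v$ | $r_{XY},s_Y,\kappa$ |
| 3 | only $R_{Y\mid X}$ | only $R_X$ | $\partial_r$ | $v_X,s_Y$ |
| 4 | only $R_X$ | only $R_X$ | $\partial_s$ | $v_X,r_{XY},c$ |
| 5 | only $R_{Y\mid X}$ | none | $\partial_v,\partial_r$ | $s_Y$ |
| 6 | only $R_X$ | none | $\partial_r,\partial_s$ | $v_X$ |
| 7 | none | none | $\partial_v,\partial_r,\partial_s$ | none |

**Theorem 1.** *A basic statistic is invariant if and only if no change links its pair of residuals.*

One graph search per residual and environment therefore decides all eight equalities in linear time. For instance, a changed edge $U\to W$ with $U\notin\mathbb Z\cup\{X,Y\}$ preserves $r_{XY}$ exactly when $\mathbb Z$ d-separates $U$ from $X$, or $\mathbb Z\cup\{X\}$ d-separates $F_W$ from $Y$.

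### 4.3 The classification

**Theorem 2.** *Let $I$ be the set of invariant basic statistics.*

1. *Suppose that $X,Y$ are d-connected given $\mathbb Z$ in at least one environment. A statistic is invariant if and only if it is a function of the members of $I$.*
2. *In that case exactly sixteen sets $I$ occur: all eight statistics; the four triples whose pairs contain a given residual; $\{v_X,s_Y\}$ and $\{v_Y,s_X\}$; the eight singletons; and the empty set. Each occurs with $\mathbb T=\emptyset$.*
3. *Suppose that $X,Y$ are d-separated given $\mathbb Z$ in both environments. A statistic is invariant if and only if its restriction to diagonal matrices is a function of $I\cap\{v_X,v_Y\}$.*
4. *Without a common topological order, Theorem 1 still holds and exactly one new case appears. In that case the invariant statistics are the functions of $\det C$.*

The partial correlation $\rho=c/\sqrt{v_Xv_Y}$ is absent from the list, and so is the Gaussian conditional mutual information $-\frac12\log(1-\rho^2)$. They are invariant only for trivial reasons.

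**Corollary 1.** *A non-constant statistic that is a function of $\rho$ is invariant if and only if $C^1\equiv C^2$, or $\mathbb Z$ d-separates $X$ and $Y$ in both environments.*

### 4.4 Faithfulness

If $\varphi$ is not invariant, then $\varphi(C^1)-\varphi(C^2)$ is a nonzero analytic function on a connected open set, so its zeros form a null set. Thus, for any finite family of statistics and almost all parameters, the equalities that hold are exactly those given by Theorems 1 and 2. The analogue of diff-faithfulness holds almost everywhere for our criterion. This is not so for diff-separation.

**Example 1.** Let both graphs have the edges $U\to X$, $W\to X$, $W\to Y$ and $X\to Y$. Let only $b=b_{UX}$ change. Neither path between $X$ and $Y$ contains a changed edge, and the only interior node $W$ has no parent. Hence $\mathbb Z=\emptyset$ diff-separates $X$ and $Y$ in the sense of Bystrova and Devijver (2026, June version).

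However, with all other parameters equal to one, $r_{XY}=1+1/(b^2+2)$. Their Proposition 2 therefore fails as stated. No other statistic repairs it: $U$ and $F_X$ reach all four residuals, so only constants are invariant.

## 5 Choosing the tests for constraint-based discovery

Let $\Phi$ be a finite family of statistics. The skeleton rule with $\Phi$ deletes the edge between $X$ and $Y$ if $\varphi(C^1)=\varphi(C^2)$ for some $\varphi\in\Phi$ and some $\mathbb Z$. We call $\Phi$ *valid* for a class of scenarios if, for each scenario, each ordered pair $(X,Y)$ and almost all parameters, the rule deletes the edge exactly when $X,Y$ are non-adjacent in $\mathcal D$.

**Theorem 3.** *Consider the following conditions.*

* *(a) No member of $\Phi$ is a function of $(v_X,s_Y)$ or a function of $(v_Y,s_X)$.*
* *(b) $\Phi$ contains a function of $(r_{XY},s_Y)$ and a function of $(r_{YX},s_X)$.*
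* *(c) $\Phi$ contains a function of $r_{XY}$ and a function of $r_{YX}$.*

*The family $\Phi$ is valid for scenarios with $\mathbb T=\emptyset$ if and only if (a) and (b) hold. It is valid for all scenarios if and only if (a) and (c) hold.*

When noise variances may change, the two regression tests of Wang et al. (2018) are therefore unavoidable. When the variances are shared, one slope is still not enough, but one other statistic is.

**Corollary 2.** *A single statistic is valid for $\mathbb T=\emptyset$ if and only if it is a non-constant function of $\kappa$. If moreover one of $\mathcal G^1,\mathcal G^2$ contains the other, then for almost all parameters LDiffPC run with $\kappa$ returns the skeleton and v-structures of $\mathcal D$, and orients no edge incorrectly.*

The inclusion cannot simply be dropped. If $\mathcal G^1$ has only the edge $X\to W$ and $\mathcal G^2$ only $W\to Y$, then $\kappa$ and both slopes vanish given $\emptyset$. The algorithm then orients a false collider at $W$.

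We can also describe exactly what goes wrong with partial correlation or mutual information.

**Proposition 2.** *Let $\mathcal G^1=\mathcal G^2=\mathcal G$ and $\mathbb T=\emptyset$. For almost all parameters, the skeleton rule with a non-constant function of $\rho$ retains exactly the edges $X\to Y$ of $\mathcal G$ for which some directed path from $X$ to $Y$ starts with an edge of $\mathcal D$.*

## 6 Conclusion

The invariant statistics of a pair in a linear SCM are generated by eight familiar quantities, each governed by an exact separation criterion. At generic parameters, no other analytic equality test on the conditional covariance of a pair gives information beyond these eight and the usual independence tests.

The classification concerns pairs, second moments and population quantities. Triples have further invariants, such as the instrumental ratio $\operatorname{Cov}(U,Y)/\operatorname{Cov}(U,X)$ in Example 1. We do not know whether they also admit a finite list.

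# Supplementary Material

We repeatedly use two properties of analytic functions on a connected open set. Such a function vanishes identically if it vanishes on a nonempty open subset. A product of two such functions vanishes identically only if one factor does.

## A Auxiliary lemmas

We work in one DAG $\mathcal G$. Let $\mathbf R=(R_X,R_Y)^\top$, and put
$$\gamma_P=\operatorname{Cov}(\mathbf R,P)\quad(P\in\mathbb V),\qquad \gamma_{F_W}=\operatorname{Cov}(\mathbf R,\varepsilon_W)/\omega_W.$$
Adding $F_W$ as an actual variable merely splits $\varepsilon_W$ into two independent parts. Its covariance with $\mathbf R$ is then $b_{F_WW}\,\omega_{F_W}\gamma_{F_W}$. So $F_W$ can be treated as an ordinary node in statements about $C$ and the direction of $\gamma_{F_W}$.

Let
$$x=(1,0)^\top,\qquad y=(0,1)^\top,\qquad \bar x=Cx,\qquad \bar y=Cy.$$
A node $P$ misses a residual if and only if their covariance vanishes identically. Hence $P$ misses $R_Y$, $R_X$, $R_{Y|X}$ or $R_{X|Y}$ if and only if $\gamma_P$ is always a multiple of $x$, $y$, $\bar x$ or $\bar y$, respectively.

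Write $X\sim Y$ when $X,Y$ are d-connected given $\mathbb Z$. The four vectors are pairwise independent where $c\ne0$. So if $X\sim Y$, each node is of one of three kinds:

* *null*, if it misses all four residuals;
* of *type* $x$, $y$, $\bar x$ or $\bar y$, if it misses exactly the corresponding residual;
* *free*, if it misses none.

Let $Q=Q(C)$ be the symmetric matrix defined by $d\varphi=\operatorname{tr}(Q\,dC)$. Differentiating $C=\begin{pmatrix}v&vr\\vr&s+vr^2\end{pmatrix}$ gives
$$v^2\partial_v\varphi=\bar x^\top Q\bar x,\qquad \partial_r\varphi=2\bar x^\top Qy,\qquad \partial_s\varphi=y^\top Qy.\tag{2}$$
The same formulas hold in the primed system, with $(\bar y,x)$ in place of $(\bar x,y)$.

**Lemma 1.** *If $t$ has ends $P,P'$, then $\partial_t\varphi(C)=k\,\gamma_P^\top Q\gamma_{P'}$, with $k=2$ for a coefficient and $k=1$ for a variance.*

*Proof.* Put $B_{WU}=b_{UW}$ and $L=(\mathrm{Id}-B)^{-1}$. The full covariance is $\Sigma=L\Omega L^\top$, where $\Omega=\operatorname{diag}(\omega)$. Therefore
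$$\partial_{\omega_W}\Sigma=Le_We_W^\top L^\top,\qquad \partial_{b_{UW}}\Sigma=Le_We_U^\top\Sigma+\Sigma e_Ue_W^\top L^\top.$$
Let $A$ be the matrix expressing $\mathbf R$ in terms of the variables, so that $C=A\Sigma A^\top$. Only the columns of $A$ indexed by $\mathbb Z$ vary, and those columns of $A\Sigma$ vanish. Hence $\partial_tC=A(\partial_t\Sigma)A^\top$. Finally, $ALe_W=\gamma_{F_W}$ and $A\Sigma e_U=\gamma_U$. ∎

**Lemma 2.** *Suppose $X\sim Y$, and let $U\to W$ be an edge.*

1. *If $U\notin\mathbb Z\cup\{X,Y\}$, then $U$ reaches every residual that $F_W$ reaches.*
2. *If $U=X$, then $U$ has type $\bar x$, and $F_W$ is null, free, of type $\bar x$ or of type $y$. In the last case $X\in An(Y)$.*

*Proof.* For part 1, replace the initial edge $F_W\to W$ of an open walk by $U\to W$.

For part 2, note that $\gamma_X=\bar x$. Suppose $F_W$ is not null. Then $W\in An(\mathbb Z\cup\{X,Y\})$, while $W\notin An(X)$ by acyclicity.

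If $W\notin An(\mathbb Z)$, then $W\in An(Y)$ and $\varepsilon_W$ is independent of $(X,\mathbb Z)$. So $F_W$ has type $y$ and $X\in An(Y)$.

If $W\in An(\mathbb Z)$, consider the walk $F_W\to W\to\cdots\to Z\leftarrow\cdots\leftarrow W\leftarrow X$ that turns back at the first node $Z$ of $\mathbb Z$ on a directed path from $W$. It is open given $\mathbb Z$, and stays open when followed by an open walk from $X$ to $Y$. Turning back instead at the first node of $\mathbb Z\cup\{Y\}$ gives a walk open given that set. Thus $F_W$ reaches $R_X$, $R_Y$ and $R_{X|Y}$, so it is free or of type $\bar x$. ∎

**Lemma 3.** *The statistics annihilated by one unprimed and one primed derivative are as follows.*

| | $\partial_{v'}$ | $\partial_{r'}$ | $\partial_{s'}$ |
|---|---|---|---|
| $\partial_v$ | functions of $\kappa$ | constants | constants |
| $\partial_r$ | constants | functions of $\det C$ | constants |
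| $\partial_s$ | constants | constants | functions of $c$ |

*Proof.* We have $\bar y=r\bar x+sy$ and $x=\bar x/v-ry$. By (2), annihilation by $\partial_{v'}$, $\partial_{r'}$ and $\partial_{s'}$ reads, respectively,
$$\begin{aligned}
v^2r^2\varphi_v+rs\,\varphi_r+s^2\varphi_s&=0,\\
2v^2r\,\varphi_v+(s-vr^2)\varphi_r-2vrs\,\varphi_s&=0,\\
v\,\varphi_v-r\,\varphi_r+vr^2\varphi_s&=0.
\end{aligned}$$
If $\varphi$ does not depend on one of $v,r,s$, each left side is a polynomial in that coordinate, and all its coefficients must vanish. In the six off-diagonal cases this forces both remaining partial derivatives to vanish.

The diagonal cases give $r\varphi_r+s\varphi_s=0$, $v\varphi_v=s\varphi_s$ and $v\varphi_v=r\varphi_r$. These say that $\varphi$ is constant on the connected level curves of $r/s=\kappa$, $vs=\det C$ and $vr=c$, respectively. ∎

The next lemma shows that d-separation is the only way in which $C$ can determine the direction $[\gamma_P]$ of $\gamma_P$.

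**Lemma 4.** *If $X\sim Y$, the matrices $C$ attained on $\Theta(\mathcal G)$ contain a nonempty open set. If moreover $P$ is free, the attained pairs $(C,[\gamma_P])$ contain a nonempty open subset of $\mathbb R^3\times\mathbb P^1$.*

*Proof.* The correlation $\rho$ vanishes when all coefficients do, but not identically, so its values contain an interval. Rescaling $X$ and $Y$ preserves the model. This proves the first claim.

Let $P$ be free, so that $P\notin\mathbb Z\cup\{X,Y\}$. Write $\gamma_P=(g_X,g_Y)^\top$. Call a subgraph $\mathcal H$ *admissible* if $X\sim Y$ in $\mathcal H$ and $P$ is not null in $\mathcal H$. Let $\mathcal W_{\mathcal H}$ be the complex Zariski closure of its attained pairs $(C,[\gamma_P])$.

This variety is irreducible, being the closure of a rational image of an affine space. Its dimension is the generic rank of the parametrization, and is at least three by the first claim. It suffices to prove $\dim\mathcal W_{\mathcal G}=4$, since the generic rank is attained at real parameters.

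Choose an edge-minimal admissible $\mathcal H$. Then $\mathcal W_{\mathcal H}\subseteq\mathcal W_{\mathcal G}$. If $P$ misses a residual in $\mathcal H$, the corresponding equation holds on $\mathcal W_{\mathcal H}$ but not on $\mathcal W_{\mathcal G}$. The inclusion is then strict, and irreducibility gives $\dim\mathcal W_{\mathcal G}=4$. So assume that $P$ is free in $\mathcal H$.

*Step 1: each of $X,Y$ is a source or a sink of $\mathcal H$.* Suppose that $X$ is neither. In this step, open means open given $\mathbb Z$. Take open walks $\pi$ from $Y$ to $X$ and $\pi'$ from $P$ to $X$, each stopped at its first visit to $X$. By minimality they cover all edges of $\mathcal H$. Hence one ends with an edge into $X$, and the other with an edge out of $X$.

No open walk from $Y$ to $P$ avoids $X$. Together with $\pi$, such a walk would form an admissible subgraph with only one edge at $X$.

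Suppose $\pi$ and $\pi'$ share a node $M\ne X$. Follow $\pi$ up to $M$, and then $\pi'$ backwards to $P$. This walk avoids $X$, so it is blocked at the junction. If $M\in\mathbb Z$, both walks arrive at $M$ with arrowheads and the junction is open. Therefore $M\notin\mathbb Z$, and the junction is a collider.

Both $\pi$ and $\pi'$ must then continue along edges pointing away from $M$. The one that ends with an edge out of $X$ has a collider after $M$. Its first such collider gives a directed path from $M$ to $\mathbb Z$ that avoids $X$. Inserting this path and its reverse at the junction produces an open walk from $Y$ to $P$ avoiding $X$, a contradiction.

So the walks meet only at $X$, and every path from $P$ to $Y$ has $X$ as a non-collider. Then $P$ misses $R_{Y|X}$, which is again a contradiction. The argument for $Y$ is symmetric.

*Step 2: the rank is four.* Put $(\eta_X,\eta_Y)^\top=C^{-1}\gamma_P$. Up to symmetry there are three cases. In each we use four functions of $(C,[\gamma_P])$. The last column gives the factors by which $f_3,f_4$ are multiplied when $(X,Y)$ is replaced by $(\lambda X,\mu Y)$.

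| $X$, $Y$ | $f_1,\ f_2$ | $f_3,\ f_4$ | Factors |
|---|---|---|---|
| sink, sink | $v_X,\ v_Y$ | $c,\ g_Y/g_X$ | $\lambda\mu,\ \mu/\lambda$ |
| source, source | $1/s_X,\ 1/s_Y$ | $\kappa,\ \eta_Y/\eta_X$ | $1/(\lambda\mu),\ \lambda/\mu$ |
| source, sink | $1/v_X,\ s_Y$ | $r,\ (g_Y-rg_X)/(g_X/v_X)$ | $\mu/\lambda,\ \lambda\mu$ |

The noise of a sink enters no other variable. The variance of a source does not affect any conditional law given that source, and it enters the source's conditional precision only through the additive term $1/\omega$.

It follows that $\omega_X$ affects only $f_1$ and $\omega_Y$ affects only $f_2$, both with nonzero derivative. For $f_4$, note that $\eta_X,\eta_Y$ and $g_X/v_X$ are regression coefficients of $P$ on the sources, given $\mathbb Z$, and that $g_Y-rg_X=\operatorname{Cov}(P,Y\mid X,\mathbb Z)$.

Since $X\sim Y$ and $P$ is free, $f_3$ and $f_4$ are generically finite and nonzero. Their two factors are independent monomials. The Jacobian of $(f_1,\dots,f_4)$ with respect to $(\omega_X,\omega_Y,\lambda,\mu)$ is thus block triangular and nonsingular. ∎

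## B Proof of Proposition 1

The ends of a variance coincide, and every node of $\mathbb Z$ is null. Together with Lemma 2, this shows that the rows are exhaustive and that Row 3 requires $X\in An(Y)$. The last column of the table follows from Definition 2.

For a node $P$, let $E_P(C)$ be $\{0\}$ if $P$ is null, the line spanned by $\sigma$ if $P$ has type $\sigma$, and $\mathbb R^2$ if $P$ is free. Let $P,P'$ be the ends of $t$. By (2), and because $\bar x,y$ form a basis, annihilation by $\Delta_t$ is equivalent to
$$p^\top Q(C)\,q=0\quad\text{for all }C,\ p\in E_P(C),\ q\in E_{P'}(C).\tag{3}$$
By Lemma 1, (3) implies $\partial_t\varphi(C)\equiv0$.

Conversely, suppose $\gamma_P^\top Q\gamma_{P'}\equiv0$. We may assume that neither end is null.

**Case 1: the ends have types $\sigma,\sigma'$.** Cancelling the nonzero analytic scalar factors gives $\sigma^\top Q\sigma'=0$ at every attained $C$. Lemma 4 and analyticity give (3).

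**Case 2: $P$ has type $\sigma$ and $P'$ is free.** Now $\sigma^\top Q\gamma_{P'}\equiv0$. By Lemma 4, for $C$ in an open set this holds for an interval of directions $[\gamma_{P'}]$. Hence $Q\sigma\equiv0$.

**Case 3: $t=\omega_W$ and $F_W$ is free.** By Lemma 4, for $C$ in an open set the quadratic form $Q(C)$ vanishes on an interval of directions. Hence $Q\equiv0$.

**Case 4: $t=b_{UW}$ and both ends are free.** Then $U\notin\mathbb Z\cup\{X,Y\}$. We must show that $\varphi$ is constant. The hypothesis $\partial_t\varphi(C)\equiv0$ passes to every subgraph containing $U\to W$.

*Case 4a: $W\in An(\mathbb Z)$.* Let $N$ consist of the columns of $\Omega^{-1/2}(\mathrm{Id}-B)$ indexed by $\mathbb V\setminus\mathbb Z$. Then $C$ is the $(X,Y)$ block of $(N^\top N)^{-1}$. The parameter $t$ occurs only in entry $(W,U)$, and $\omega_W$ only in row $W$.

After row $W$ is deleted, $N$ generically still has full column rank. If $W\in\mathbb Z$, the rows outside $\mathbb Z$ form a nonsingular triangular matrix. Otherwise, take a directed path $W=W_0\to\cdots\to W_k$ that meets $\mathbb Z$ only at $W_k$, and set all coefficients off this path to zero. Rows $W_1,\dots,W_k$ and columns $W_0,\dots,W_{k-1}$ then form a nonsingular bidiagonal block. Every other column has its own diagonal entry.

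Fix such generic parameters and divide column $U$ by $t$. This leaves $C$ unchanged. As $t\to\infty$, the rescaled column tends to a nonzero multiple of $e_W$. Let $N_0$ be $N$ without row $W$ and column $U$; it has full column rank. Taking a Schur complement, $C$ tends to the $(X,Y)$ block $C_\infty$ of $(N_0^\top N_0)^{-1}$.

The matrix $C_\infty$ is positive definite and does not involve $\omega_W$. Since $\varphi(C)$ does not depend on $t$, it equals $\varphi(C_\infty)$. So $\varphi(C)$ does not depend on $\omega_W$ either, and Case 3 applies.

In the remaining cases $W\notin An(\mathbb Z)$. Then $\gamma_{F_W}$ is the vector of total effects of $W$ on $X$ and $Y$. As $F_W$ is free, $W$ is an ancestor of both.

*Case 4b: there is a directed path from $W$ to $X$ avoiding $Y$, and one from $W$ to $Y$ avoiding $X$.* Keep only these paths and $U\to W$. In this subgraph $X\sim Y$ and $F_W$ is free. The matrix $C$ depends on $t$ and $\omega_W$ only through $\omega_W+t^2\omega_U$. Thus $\varphi(C)$ does not depend on $\omega_W$, and Case 3 applies.

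*Case 4c: up to symmetry, every directed path from $W$ to $Y$ contains $X$.* This includes $W=X$. First keep only one such path and $U\to W$. Then $X\sim Y$ and both ends have type $\bar x$, so Case 1 gives $\partial_v\varphi=0$.

Next let $\mathcal H$ be $\mathcal G$ without the edges out of $X$. In $\mathcal G$ there is a walk from $F_W$ to $Y$ that is open given $\mathbb Z\cup\{X\}$. Its initial directed segment cannot meet $\mathbb Z$, and cannot meet $Y$ before $X$. So the walk visits $X$, always as a collider. Its part from the last visit to $X$ onwards shows that $X\sim Y$ in $\mathcal H$.

In $\mathcal H$, the node $W$ is an ancestor of $X$ but not of $Y$ or $\mathbb Z$. So $F_W$ has type $x$. By Lemma 2, $U$ has type $x$ or is free. Case 1 or Case 2 gives $x^\top Qx=0$, that is, $\partial_{s'}\varphi=0$. By Lemma 3, $\varphi$ is constant. ∎

## C Proofs of Theorems 1 and 2 and Corollary 1

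A statistic is invariant if and only if
$$\partial_t\varphi(C^e)\equiv0\quad\text{for both environments }e\text{ and every change }t\text{ of }e.\tag{4}$$
Necessity holds because a change of one environment does not enter the other. For sufficiency, set all changed coefficients to zero and all changed variances to one, which makes the two SCMs equal.

We also need to describe an environment in which $\mathbb Z$ d-separates $X$ and $Y$. There $c\equiv0$, $R_{X|Y}=R_X$ and $R_{Y|X}=R_Y$. Lemma 1, applied to $\varphi=c$ and $t=\omega_W$, shows that one coordinate of $\gamma_{F_W}$ vanishes identically. Applied to $t=b_{UW}$, it then shows that the two products in $\partial_tc$ vanish separately. We obtain:

> (S) In such an environment, no parameter links a residual of $X$ to a residual of $Y$. Each parameter affects at most one of $v_X,v_Y$, and affects it exactly when it links the corresponding residual to itself.

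By rescaling, $(v_X,v_Y)$ takes every value in $(0,\infty)^2$. So (4) holds in this environment if and only if the restriction of $\varphi$ to diagonal matrices is independent of each variance affected by a change.

**Proof of Theorem 1.** We check (4) for each change. If $X\sim Y$ in its environment, compare the table of Proposition 1 with (1). In each row, the basic statistics annihilated by $\Delta_t$ are exactly those not linked. Otherwise $c,r_{XY},r_{YX},\kappa$ vanish identically, and (S) gives the claim. ∎

**Proof of Theorem 2.** Part 3 follows from (S).

Suppose next that $X\sim Y$ in both environments. Let $\Delta$ be the union of the sets $\Delta_t$ over all changes. By (4) and Proposition 1, the invariant statistics are those annihilated by $\Delta$.

If $\Delta$ lies in one coordinate system, they are the functions of the remaining coordinates, which are basic statistics. By (1), this gives the sets listed in part 2 other than $\{c\}$ and $\{\kappa\}$.

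If $\Delta$ meets both systems, Lemma 3 leaves only constants unless $\Delta$ is exactly
$$\{\partial_v,\partial_{v'}\},\qquad\{\partial_s,\partial_{s'}\}\qquad\text{or}\qquad\{\partial_r,\partial_{r'}\}.$$
These give the functions of $\kappa$, $c$ and $\det C$, respectively. The last set requires both Row 3 and its mirror image. Then $X$ is an ancestor of $Y$ in one graph and a descendant of $Y$ in the other, which a common order excludes.

Now suppose that $X\sim Y$ in $\mathcal G^1$ only. The preceding argument applies to the changes of $\mathcal G^1$ alone, and gives a set $I_1$ from the list. Setting the changed coefficients to zero leaves a subgraph of $\mathcal G^2$, on which $c=0$. Hence none of $c,r_{XY},r_{YX},\kappa$ belongs to $I_1$. Up to symmetry, $I_1\subseteq\{v_X,s_Y\}$.

An invariant $\varphi$ is thus a function of $I_1$ of the form $h(v_X,s_Y)$, where $h$ is its restriction to diagonal matrices. By (S), the second environment removes exactly those arguments of $h$ whose pair of residuals one of its changes links. This proves part 1 and shows that $I$ is in the list.

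It remains to realize the sixteen sets.

* The two-node models have parameters $(v,r,s)$ and $(v',r',s')$. Changing their subsets gives fourteen sets.
* The fork $X\leftarrow W\to Y$, with $\mathbb Z=\emptyset$ and $\mathbb T=\{X,Y\}$, gives $\{c\}$.
* The collider $X\to W\leftarrow Y$, with $\mathbb Z=\{W\}$ and $\mathbb T=\{X,Y\}$, gives $\{\kappa\}$.

Each changed variance can be replaced by a changed edge from a new private parent. This proves part 2.

The common order was used only to exclude $\det C$. That case occurs when $\mathcal G^1$ is $X\to Y$, $\mathcal G^2$ is $Y\to X$ and $\mathbb T=\emptyset$. This proves part 4. ∎

**Proof of Corollary 1.** Both conditions are clearly sufficient. If neither holds, $I$ is one of the fifteen proper sets in Theorem 2. The members of each such set are annihilated by a common coordinate derivative, and so is every invariant statistic. But $\rho^2=vr^2/(s+vr^2)$ depends on all three coordinates, and likewise in the primed system. No non-constant analytic function of $\rho$ is therefore invariant. ∎

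## D Proofs of the results of Section 5

By Section 4.4, for almost all parameters the rule deletes an edge exactly when some member of $\Phi$ is invariant for some $\mathbb Z$.

**Proof of Theorem 3.** *Necessity.* In the two-node model $X\to Y$ with only the coefficient changed, every function of $(v_X,s_Y)$ is invariant. This and its mirror image give (a). If instead only the two variances change, the invariant statistics are the functions of $r_{XY}$. This and its mirror image give (c).

For (b), take $X\to W\to Y$ and $X\to Y$, with only $b_{XW}$ changed. For $\mathbb Z=\emptyset$ we are in Row 3, and by (a) no member of $\Phi$ is invariant. For $\mathbb Z=\{W\}$ we are in Row 2. Some member must therefore be a function of $(r_{XY},s_Y)$. The mirror image gives the other half of (b).

*Sufficiency.* Suppose $X\to Y$ is in $\mathcal D$, and consider an environment containing this edge. For every $\mathbb Z$, the end $X$ has type $\bar x$ and $F_Y$ reaches $R_{Y|X}$. By Lemma 2 we are in Row 3 or Row 5. Every invariant statistic is thus a function of $(v_X,s_Y)$, and by (a) the edge is retained. The case $Y\to X$ is symmetric.

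Suppose $X,Y$ are non-adjacent in $\mathcal D$, with $X$ earlier in the common order, say. We argue as in Wang et al. (2018). Let $\mathbb Z$ consist of all predecessors of $Y$ other than $X$. In each environment $r_{XY}=b_{XY}$, taken as zero for an absent edge, and $s_Y=\omega_Y$. The edge is therefore deleted under (c), and under (b) when $\mathbb T=\emptyset$. ∎

**Proof of Corollary 2.** A single statistic satisfies (b) exactly when it is annihilated by $\partial_v$ and $\partial_{v'}$. By Lemma 3 it is then a function of $\kappa$, and it satisfies (a) exactly when it is non-constant.

Let $X-W-Y$ be an unshielded triple of $\mathcal D$. Both edges belong to the larger of the two graphs. If $W$ is a collider and $W\in\mathbb Z$, then $b_{XW}$ links $R_{X|Y}$ and $R_{Y|X}$, through $X$ and the walk $F_W\to W\leftarrow Y$. If $W$ is a non-collider, we may assume $W\to Y$. For $W\notin\mathbb Z$, the coefficient $b_{WY}$ links the same pair, because $W$ is adjacent to $X$ and $F_Y$ to $Y$.

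By Theorem 1, any recorded separating set omits $W$ exactly when $W$ is a collider. The skeleton and v-structures are thus correct, and the remaining orientation rules are sound for a DAG with that skeleton and those v-structures (Meek, 1995). ∎

**Proof of Proposition 2.** A pair that is non-adjacent in $\mathcal G$ has a d-separating set, so its edge is deleted. Let $X\to Y$ be in $\mathcal G$. By Corollary 1, it is deleted exactly when $C^1\equiv C^2$ for some $\mathbb Z$.

Suppose $\mathcal D$ contains $X\to W$ with $W\in An(Y)$. For every $\mathbb Z$, both $X$ and $F_W$ reach $R_{X|Y}$. For $F_W$, follow a directed path from $W$ towards $Y$ and turn back at its first node in $\mathbb Z\cup\{Y\}$. By Theorem 1, $s_X$ is not invariant, so the edge is retained.

Otherwise take $\mathbb Z=An(Y)\setminus\{X,Y\}$. Every changed edge $U\to W$ has $W\notin An(Y)$ or $U\in\mathbb Z$. One of its ends is therefore null, and $C^1\equiv C^2$. ∎
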